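# Standard Local Search for Hypergraph Max Cut Simulates Polynomial Space Despite Random Noise

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Local search for the max cut problem on hypergraphs moves one vertex at a time for as long as this increases the weight of the cut. Its bad instances rely on exponentially precise weights, so one might expect a little random noise to make it fast. We show that this is false for the standard pivoting rules: steepest ascent, uniformly random choice, and every fair rule, such as repeated sweeps over the vertices. We construct $N$-vertex hypergraphs of rank 7 with polynomially bounded positive integer weights, and add independent uniform noise from $[0,1]$ to every weight. From a uniformly random partition, each of these rules then makes $2^{N^{\Omega(1)}}$ moves with high probability. From a prescribed partition, predicting where it stops is PSPACE-hard in spite of the noise. The initial partition is independent of the noise in both results. The proof makes the local search measure the noise and compensate for it.

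## 1 INTRODUCTION

Let $H=(V,E)$ be a hypergraph with positive weights $w$ on its hyperedges. Its rank is the largest size of a hyperedge. A partition of $V$ into two sides cuts a hyperedge if the hyperedge meets both sides, and the max cut problem asks for a partition that cuts as much weight as possible.

Samei and Solis-Oba (2018) showed that one local search algorithm approximates this problem and several constrained versions with $k$ parts. For integer weights they bound its number of iterations by $\sum_e w(e)$, which is not polynomial in the input size. They therefore pass to the approximate local search of Orlin et al. (2004). The usual way to justify running an unmodified local search is smoothed analysis (Spielman and Teng, 2004), which asks whether it becomes fast once the weights are randomly perturbed.

In this paper every hyperedge has a positive integer *nominal weight* $\nu(e)$, bounded by a polynomial in $|V|$, and its actual weight is

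$$w(e)=\nu(e)+\xi(e), \tag{1}$$

where the $\xi(e)$ are independent and uniform on $[0,1]$. After scaling into $[0,1]$, the weights have densities bounded by $\phi=|V|^{O(1)}$. An algorithm of polynomial smoothed complexity must therefore run in polynomial time on these instances.

A vertex is *improving* if moving it increases the weight of the cut. We call the following rules for choosing among improving vertices *standard*.

- Steepest ascent: move a vertex that gives the largest increase.
- Random choice: move a uniformly random improving vertex.
- Any fair rule: no vertex is moved three times during a period in which another vertex is continuously improving and is not moved. Examples are repeated sweeps over the vertices, in any orders, and choosing the least recently moved improving vertex.

We prove two results for standard rules on hypergraphs of rank at most 7.

- From a prescribed partition, local search can be made to carry out any polynomial space computation, with high probability over the noise. Its output cannot be predicted in polynomial time unless PSPACE = BPP (Theorem 1 and Corollary 1).
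- There are hypergraphs on which, from a uniformly random partition, it makes $2^{|V|^{\Omega(1)}}$ moves with high probability (Theorem 2).

Without the noise, the same instances stop after at most $\sum_e\nu(e)$ moves, which is polynomial.

The difficulty is that the total weight is small. A long run must consist mostly of exponentially small improvements, so it must use combinations of the random weights that cancel almost exactly. Neither the initial partition nor the pivoting rule supplies these combinations. Our hypergraph makes the local search find them. Once it knows certain weights to about $j$ bits, it can tune a part of the hypergraph into a machine that runs for $2^j$ steps. This machine performs the exhaustive searches needed to learn one more bit, and the process repeats.

We make no claim about arbitrary pivoting rules, smaller rank or constant $\phi$. The hardness result concerns the partition that local search reaches, not the task of finding some local optimum.

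**Related Work:** Without noise, finding a locally maximum cut in a graph is PLS-complete, local search can take exponentially many moves, and computing its outcome from a given partition is PSPACE-hard (Papadimitriou et al., 1990; Schäffer and Yannakakis, 1991). Orponen (1996) showed that Hopfield networks with unrestricted weights compute PSPACE/poly, while those with polynomially bounded integer weights compute P/poly. As in his work, we power a computation by a counter with exponentially spread weights.

With noise, single-vertex local search on graphs takes quasi-polynomial time (Etscheid and Röglin, 2017; Chen et al., 2020), and polynomial time on complete graphs (Angel et al., 2017). Bibak et al. (2021) gave related bounds for max $k$-cut. Giannakopoulos et al. (2022) proved polynomial bounds for many other problems under restrictions such as bounded degree.

The closest earlier result is due to Michel and Scott (2024). For graphs with random weights and moves of up to three vertices, they showed that from a random partition there *exists* an improving sequence of length $2^{\Omega(\sqrt{|V|})}$. That sequence is chosen by solving subset sum problems in the random weights. They note that steepest ascent avoids it, and they ask about the steepest and random rules. We answer the corresponding question for single moves on hypergraphs.

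The idea of tuning small improvements with random subset sums is theirs. The density of such sums was studied by Karmarkar et al. (1986) and Lueker (1998). We also use Hadamard matrices to reduce measurement error, as in the weighing designs of Hotelling (1944).

## 2 THE LOCAL SEARCH ALGORITHM

The two sides are called 0 and 1. The *cost* of a partition is the weight of its uncut hyperedges, and the *gain* of a move is the decrease in cost.

**Algorithm** Flip$(H,w,P)$

**Input:** Hypergraph $H$, weights $w$, initial partition $P$.

**Output:** A partition with no improving vertex.

1. While some vertex has positive gain, choose one by the pivoting rule and move it to the other side.
2. Output the current partition.

This is Step 2 of the algorithm of Samei and Solis-Oba for $k=2$. Their algorithm can also swap two vertices. Our running time bounds apply to its implementations that use a standard rule and try swaps only when no single move improves.

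Our hypergraph has two *anchors* $o_0,o_1$, with $o_\alpha$ on side $\alpha$. The *$\alpha$-edge on $U$* is the hyperedge $U\cup\{o_\alpha\}$. It is uncut exactly when all of $U$ is on side $\alpha$.

Every hyperedge has a *level* between 0 and 7. For $\ell\ge1$ let

$$\Omega_\ell=4\Big(|E|+\sum_{e\text{ of level}<\ell}\nu(e)\Big). \tag{2}$$

Hyperedges of level $\ell\geq 1$ have nominal weight $\Omega_\ell$, except on level 3, where we use polynomially bounded multiples of $\Omega_3$. Level 0 has polynomially bounded weights, so all nominal weights are polynomially bounded.

If a move changes the nominal cost on level $\ell\geq1$ and affects no higher level, then by (2) this change determines the sign of its gain. The only hyperedge of level 7 is $\{o_0,o_1\}$, so the anchors never move. Levels 5 and 6 are used only in Section 7.

## 3 PROGRAMS AS HYPERGRAPHS

In this section we show how Flip can execute a loop $2^j$ times when the weights are exact. The weights will exceed $2^j$ by only a polynomial factor.

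A *program* has memory bits and a list of $L\ge3$ instructions. An instruction is either empty or has the form "if $a=\alpha$ then $b:=\beta$", where $a,b$ are distinct bits and $\alpha,\beta\in\{0,1\}$. We call $b$ its *target*. With one constant bit, such instructions can evaluate any Boolean circuit.

A *loop of order $j$* is a program with two $j$-bit registers $A,B$, initially 0. Its list has two parts, each beginning with an empty instruction. The first part performs some computation and sets $B:=(A+1)\bmod 2^j$, without writing to $A$. The second part sets $A:=B$. The list is executed cyclically, and stops when the first part ends with $B=0$. Thus the first part is executed $2^j$ times. A loop of order 0 is a straight-line program.

**A penalty function.** Represent each memory bit $b$ by two Boolean variables $b',b''$, its *copies*. Add clock variables $c_0,\dots,c_{L-1}$, forming a Johnson counter. For $0\le t<L$, *phase $t$* is the string $1^t0^{L-t}$ and phase $L+t$ is its complement. Let

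$$\chi_0=[c_0=0,\ c_{L-1}=0],\qquad \chi_t=[c_{t-1}=1,\ c_t=0]\quad(0<t<L),$$

and obtain $\chi_{L+t}$ from $\chi_t$ by negating both literals. In phase $t$ only $\chi_t$ is true. Flipping a clock variable leads either to phase $t\pm1\pmod{2L}$ or to a string on which three of the $\chi$'s are true.

Instruction $i$, for $0\le i<L$, has *work phase* $2i$ and *check phase* $2i+1$. A bit is *split* if its copies differ. A copy of the target is *wrong* if $a'=\alpha$ and the copy differs from $\beta$. Put $\Lambda=10L2^j+10$ and define charges $R_t$ as follows.

- In a work phase, charge 2 for each wrong copy, 1 if the target is split, and $\Lambda$ for every other split bit.
- In a check phase, charge $\Lambda$ for each wrong copy and for each split bit.

Let $N_t=A$ in the first part and $N_t=B-1$ in the second, reading the registers from their first copies. Define

$$Q_t=R_t-5t-10LN_t,\qquad \Pi=\sum_{t=0}^{2L-1}\chi_t(\Lambda'+Q_t), \tag{3}$$

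where the integer $\Lambda'$ is more than twice every possible value of $|Q_t|$.

Start in phase 0 with no split bits. Consider a state reached by executing the program, possibly with only one copy of the current target updated. The possible flips are as follows.

1. A flip that makes three $\chi$'s true raises $\Pi$, by the choice of $\Lambda'$.
2. Splitting a bit, other than the target in a work phase, costs $\Lambda$ and saves at most $4+10L2^j$. It raises $\Pi$.
3. In a work phase with $a'=\alpha$, the target is charged 4, 3 or 0 when it has two, one or no wrong copies. If $a'\ne\alpha$, splitting it costs 1. So correcting a wrong copy lowers $\Pi$, and every other flip of the target raises it.
4. Advancing the clock lowers $-5t-10LN_t$ by 5. This includes the boundaries between the two parts, except where the loop stops, and there the advance raises $\Pi$. Entering a work phase adds at most 4 in charges. Entering a check phase adds nothing if the instruction is complete, and at least $\Lambda-4$ otherwise. So, until the loop stops, advancing lowers $\Pi$ if the instruction is complete and raises it if not.
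5. Moving the clock back raises $-5t-10LN_t$ by 5 and saves at most 4. This also holds at the boundaries, because the empty instructions leave the registers unchanged, and it holds in the initial state.

Hence no flip leaves $\Pi$ unchanged, and the flips that lower it execute the program.

Each term in the expansion of (3) depends on at most four variables. If there are $s$ variables, then $\Pi$ is a constant plus a combination of conjunctions of four literals on distinct variables, with non-negative integer coefficients at most $s^{O(1)}2^j$.

**The encoding.** Represent a variable $x$ by two vertices $x^0,x^1$. We say that $x$ has value $\alpha$ if only $x^\alpha$ is on side 1, and that $x$ is *open* if both are. A partition is *proper* if every variable has a value, except that one may be open.

The *validity edges* are the 0-edges on $\{x^0,x^1\}$ and the 1-edges on $\{x^0,x^1,y^0,y^1\}$ for $x\ne y$. They are all cut exactly when the partition is proper.

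To a conjunction $\bigwedge_i(x_i=\alpha_i)$ we associate its *1-edge*, on the vertices $x_i^{\alpha_i}$, and its *0-edge*, on the vertices $x_i^{1-\alpha_i}$. Give both the coefficient of the conjunction as their weight, omitting those of weight 0.

A proper partition has two completions $X,X'$, which coincide if no variable is open. The 1-edge is uncut when at least one completion satisfies the conjunction, and the 0-edge is uncut when both do. Therefore the cost is, up to an additive constant,

$$\Pi(X)+\Pi(X'). \tag{4}$$

A flip of a variable is now performed by two moves, one that opens it and one that closes it. By (4), each changes the cost by the change in $\Pi$.

**LEMMA 1.** *In the encoding of a loop, started from its initial state, the cost-reducing moves between proper partitions execute the loop to its end. Each lowers the cost by at least 1. Along the way, every other move to a proper partition raises the cost by at least 1.*

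## 4 THE HYPERGRAPH

Let $n$ be a sufficiently large even integer. Let $C$ be a circuit of size at most $n$ with as many outputs as inputs, and let $y$ be an input. Our goal is to apply $C$ to $y$ a total of $2^n$ times.

### Parameters

A *kit* consists of $18n^3$ groups, each of $n$ pairs of hyperedges of nominal weight 1. It has $\kappa=36n^4$ hyperedges. A *selection* chooses one group and one hyperedge from each of its pairs, and its expected weight is $\mu=3n/2$. It has *depth $j$* if it uses the first member of every pair after the $j$-th.

In a *search of depth $j$* we are given $\kappa$ estimated weights in $[0,2]$ and a target in $[0,2n]$, all multiples of $2^{-2n}$. We must find a selection of depth $j$ whose estimated weight is closest to the target. For $j\le n$, a polynomial size loop of order $j$ does this by examining one $j$-bit string, in all groups, in each pass.

We use these loops and a loop of order $n$ that applies $C$ in each pass. Each of them sets a bit *done* after its output is final. Pad them to the same number $s=n^{O(1)}$ of variables. Choose a power of two $\Gamma=n^{O(1)}$ such that the loops of order $j$ have coefficients at most $\Gamma2^j$, and let $F=32\binom s4$. Let $M$ and then $W=2^g$ be the least powers of two with

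$$M>(512n\kappa)^2,\qquad W>\max\{4M,\ 2^{13}F\Gamma n\kappa\}. \tag{5}$$

Note that $s$ and $\Gamma$ do not depend on $M$ or $W$, and that $g=O(\log n)$.

### Vertices and hyperedges

The *controller* is a straight-line program of polynomial size, described in Section 6. We encode it as in Section 3, with its weights multiplied by $\Omega_3$ on level 3 and its validity edges on level 4. By (2) and Lemma 1, neither the noise nor the lower levels can disturb it.

A *switchable* $\alpha$-edge has its own controller bit $z$ and contains the additional vertex $(z')^\alpha$. When $z=1$ it is *on* and acts as an ordinary $\alpha$-edge. When $z=0$ it is always cut.

The remaining vertices are called *driven*. They are two *probes* $p_0,p_1$, a vertex $q$, and the $2s$ vertices of the *machine*, which represent $s$ variables.

Level 0 consists of the following hyperedges.

- **Banks.** Take a conjunction of four literals on distinct machine variables and $\alpha\in\{0,1\}$, and let its $\alpha$-edge be on $U$. Its bank consists of switchable $\alpha$-edges on $U\cup\{p_\alpha\}$: one kit, and one *binary* hyperedge of each nominal weight $1,2,4,\dots,W/4$. There are $F$ banks.
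- **Instruments.** For each probe $p$ and each $\alpha$, there are switchable $\alpha$-edges on $\{p\}$: $M$ kits, one *offset* of nominal weight $\mu$, and two *rulers* of each nominal weight $1,2,4,\dots,W/2$.
- **The unit.** This is a switchable 1-edge $e^*$ on $\{p_0,p_1\}$ of nominal weight $W$.
- A 1-edge $e_q$ on $\{q\}$ of nominal weight 1.

Level 1 consists of the validity edges of the machine and the 0-edges on $\{p_0,q\}$ and $\{p_1,q\}$.

Level 2 consists of the *clamps*: a switchable 0-edge and a switchable 1-edge on $\{u\}$, for each driven vertex $u$. Turning on one clamp forces $u$ to the other side. We *release* $u$ by turning it off.

### Communication with the controller

The controller has two additional instructions. They use *guards*, which are hyperedges of level 4. All guards are initially cut, so they stay cut, and their only effect is to forbid moves.

**Wait$(b,u)$** is an empty instruction with check phase $t$ and two guards. The first is the 1-edge of $\chi_t\wedge(b'=0)$ with $u$ added. The second is the 0-edge of $\chi_t\wedge(b'=1)$ with $u$ added. The clock can complete its advance to phase $t$ exactly when $u$ is on side $b$. While the controller is waiting, no guard restricts a driven vertex.

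**Read$(u_0,u_1)$** has a fresh target bit $b$, whose copies initially are $(0,1)$. In all earlier phases we charge $\Lambda$ if its copies differ from $(0,1)$, in place of the charge for being split. From its work phase $t$ onwards the usual charges apply, and no copy counts as wrong. The five cases of Section 3 remain valid, except that either flip of $b$ now lowers $\Pi$ and completes the instruction.

For each $\alpha$, Read has as a guard the 1-edge of $\chi_t\wedge(b'=b''=\alpha)$ with $u_\alpha$ added. Thus it waits, without restricting any driven vertex, until some $u_\alpha$ is on side 0, and then records such an $\alpha$. In particular, Read$(x^1,x^0)$ copies a machine variable $x$ that has its final value.

The hyperedges in the banks have 7 vertices, and all others have fewer. We combine the instructions into three operations.

**Set.** For each driven vertex, release it, clamp it to a desired side, and wait for it. This produces any desired placement of the driven vertices, whatever their previous placement.

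**Test.** Fix a probe $p=p_\alpha$ and a set $S$ of switchable level 0 hyperedges containing $p$. Give 1-edges the sign $+1$ and 0-edges the sign $-1$, and let $w^\pm(S)$ be the signed weight of $S$.

1. Set all machine vertices to side $\alpha$, and $p_0,p_1,q$ to side 1.
2. Among the switchable hyperedges of level 0, turn on exactly those in $S$.
3. Release $p$, change an otherwise unused controller bit $n$ times, and release $q$.
4. Execute Read$(q,p)$. Answer *yes* if the result is 1.

While $p$ and $q$ are both on side 1, their gains after release are exactly $w^\pm(S)$ and $w(e_q)$. Once one of them moves, it does not move back and a level 1 hyperedge blocks the other. The answer is therefore yes exactly when $p$ moves.

Under steepest ascent, controller moves have larger gains than $p$ and $q$, so neither moves before the controller waits at the Read. The test then compares $w^\pm(S)$ with $w(e_q)$.

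Under a fair rule, if $w^\pm(S)>0$ then $p$ moves before $q$ is released, and otherwise $p$ does not move. The test then compares $w^\pm(S)$ with 0. The same holds for random choice except with probability $2^{-n}$, since a fixed vertex of the unused bit would have to be chosen $n$ times ahead of $p$.

**Run.** A setting of the bank switches is *good* for a loop if, for some $T_0$ and $\eta>0$, the weight turned on in every bank differs from $T_0+\eta a$ by less than $\eta/F$. Here $a$ is the coefficient of the bank's conjunction in the loop's function $\Pi$.

Given a good setting, set the machine to the initial state of the loop, $p_0$ to side 0, and $p_1,q$ to side 1. Apply the setting, release the machine vertices, wait for *done*, and read the output.

Level 1 keeps the machine proper. Exactly one conjunction on each set of four variables is true, so by (4) the terms $T_0$ contribute a constant to the cost. The errors in the $F$ banks change any gain by less than $\eta$. By Lemma 1, the machine executes the loop. Releasing its vertices one at a time can only delay its moves.

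**LEMMA 2.** *Under a standard rule, the controller can run any of our loops for which it has a good setting. It can also compare $w^\pm(S)$ with a threshold in $[0,2]$ that is the same in all tests. Ties may be answered either way, and under random choice each test fails with probability at most $2^{-n}$.*

## 5 RANDOM SUBSET SUMS

Call a kit *dense* if, for all $1\le j\le n$ and $|d|\le\sqrt n/12$, some selection of depth $j$ has weight within $2^{1-j}$ of $\mu+d$. We show by a second moment argument that kits are dense.

The weight of a selection is a sum of $n$ independent uniform variables. Its density is at most 1, symmetric about $\mu$, unimodal, and supported within $n/2$ of $\mu$. By the central limit theorem, for large $n$ the weight exceeds $\mu+\sqrt n/10$ with probability at least $1/4$. Hence the density is at least $1/(2n)$ within $\sqrt n/10$ of $\mu$.

Fix $j$, put $\delta=2^{-j}$, and fix a multiple $d$ of $\delta$ with $|d|\le\sqrt n/12+1$. Among the $2^j$ selections of depth $j$ in one group, let $Z$ count those whose weight is within $\delta$ of $\mu+d$. Then $1/n\le\mathbb EZ\le2$.

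Two different selections each contain a hyperedge missing from the other, so both are counted with probability at most $4\delta^2$. Therefore $\mathbb EZ^2\le6$ and

$$\Pr[Z>0]\ge\frac{(\mathbb EZ)^2}{\mathbb EZ^2}\ge\frac1{6n^2}. \tag{6}$$

All $18n^3$ groups fail with probability at most $e^{-3n}$. There are at most $n^22^n$ pairs $(j,d)$ and polynomially many kits. With probability at least $1-2^{-n}$ none of these failures occurs, and then every required target is approximated within $3\delta/2$. Truncating the noise to $2n$ binary digits changes the weight of a selection by less than $\delta/2$.

**LEMMA 3.** *With probability at least $1-2^{-n}$ all kits are dense. This remains true if each $\xi(e)$ is truncated to $2n$ binary digits.*

From now on we assume that all kits are dense and that no test fails. Apart from $0\le\xi(e)\le1$, we use no other property of the noise.

## 6 MEASURING AND TUNING THE WEIGHTS

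We now describe the controller. It measures weights relative to the unit, which contains both probes. Put $\omega(e)=w(e)W/w(e^*)$. Then

$$\omega(e^*)=W,\qquad |\omega(e)-\nu(e)|\le1\quad\text{for every }e\text{ of level }0. \tag{7}$$

Let $\sigma(S)$ be the signed $\omega$-weight of $S$. A test compares $\sigma(S)$ with a fixed unknown $\theta\in[0,2]$. A setting that is good for $\omega$ is also good for $w$.

Since $1\le w(e^*)/W\le1+1/W$, density also holds for $\omega$ when $|d|\le\sqrt n/13$. All targets below have $|d|=O(g^2)$, which is in this range for large $n$.

The controller works in rounds $j=1,\dots,n-1$. In round $j$ let $\varepsilon=2^{1-j}$. Call a kit *accurate* if the absolute errors of the controller's estimates for its $\omega$-weights add up to at most $\varepsilon$. We maintain two conditions at the start of every round $j\ge2$:

(a) For each probe and each sign, more than half of the $M$ instrument kits are accurate.

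(b) The controller has a good setting for the search of depth $j$.

By (b), searches of depth $j$ can be run on the machine. In round 1 the controller performs searches of depth 1 itself, and it skips Steps 1 and 2. Steps 1 to 4 are carried out for both probes.

**Step 1: nearly balanced sets.** Suppose that $|\sigma(S)|\le3g$, that $S$ contains no offset, and that $S$ avoids the instrument kits of some sign $\tau$. We estimate $\sigma(S)$ within $8\varepsilon$.

Given $d$, search each instrument kit of sign $\tau$ with target $\mu+\tau d$. In an accurate kit, some selection has estimated weight within $2\varepsilon$ of the target. The selection found therefore has true weight within $3\varepsilon$ of the target.

Test $S$ together with this selection and the offset $f$ of sign $-\tau$. Define

$$d^*(S)=\theta+\tau(\omega(f)-\mu)-\sigma(S). \tag{8}$$

For an accurate kit, yes implies $d\ge d^*(S)-3\varepsilon$, and no implies $d\le d^*(S)+3\varepsilon$. By (a), the same implications hold for an answer given by at least half of the kits.

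We have $|d^*(S)|\le3g+3$. Let $D$ be a power of two between $4g$ and $8g$. Bisect $[-D,D]$, replacing the upper endpoint after yes and the lower endpoint after no, until the length is $\varepsilon$. The upper endpoint is then within $4\varepsilon$ of $d^*(S)$. Do the same for the empty set. Since $\sigma(S)=d^*(\emptyset)-d^*(S)$, the error is at most $8\varepsilon$.

**Step 2: the rulers.** There are four rulers of each nominal weight, two of each sign. By (7), Step 1 estimates the difference between two of them with opposite signs within $8\varepsilon$. It thus estimates the difference between any two of the four within $16\varepsilon$.

Let $r,r'$ be the negative rulers of nominal weight $2^i$. Let $R$ be a positive ruler of nominal weight $2^{i+1}$, or the unit if $i=g-1$. Step 1 also applies to $\{R,r,r'\}$, and

$$2\omega(r)=\omega(R)-\sigma(\{R,r,r'\})+\big(\omega(r)-\omega(r')\big). \tag{9}$$

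If $\omega(R)$ is known within $\Delta$, then (9) gives $\omega(r)$ within $\Delta/2+12\varepsilon$, and so all four rulers within $\Delta/2+28\varepsilon$. The unit is known exactly. Going downwards, we obtain every ruler within $56\varepsilon$.

**Step 3: heavier sets.** Suppose that $|\sigma(S)|\le W/2$ and that $S$ avoids the rulers, the offsets, and the instrument kits of one sign.

For an integer $m$ with $|m|<W$, let $R_m$ be the set of rulers, with the sign of $m$, given by the binary expansion of $|m|$. By (7), $|\sigma(R_m)-m|\le g$. The test of $S\cup R_m$ answers no for $m=1-W$ and yes for $m=W-1$. Bisection finds an $m$ with answer no such that $m+1$ has answer yes. Then

$$|\sigma(S)+m|\le g+2,\qquad |\sigma(S\cup R_m)|\le3g. \tag{10}$$

In round 1, use $-m$ as the estimate of $\sigma(S)$. In later rounds, apply Step 1 to $S\cup R_m$ and subtract the estimate of $\sigma(R_m)$ from Step 2. In both cases the error is at most $64g\varepsilon$.

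**Step 4: gaining precision.** Fix a sign and one of the $\kappa$ positions in a kit. Let $v\in\mathbb R^M$ list the $\omega$-weights in this position of the $M$ instrument kits. Let $\mathsf H$ be the Sylvester Hadamard matrix of order $M$.

Each entry of $\mathsf Hv$ is the difference of the weights of two sets. Each set has weight at most $2M\le W/2$, so Step 3 applies to it. We obtain a vector $z$ with $\|z-\mathsf Hv\|_\infty\le128g\varepsilon$. Put $\hat v=\mathsf H^Tz/M$. Since $\mathsf H/\sqrt M$ is orthogonal,

$$\|\hat v-v\|_1\le\sqrt M\,\|\hat v-v\|_2=\|z-\mathsf Hv\|_2\le128g\varepsilon\sqrt M. \tag{11}$$

Add (11) over the $\kappa$ positions. By (5), the number of kits whose new estimates have total error above $\varepsilon/2$ is at most

$$256g\kappa\sqrt M<M/2. \tag{12}$$

The new estimates are stored for the next round, where they satisfy (a).

**Step 5: tuning the machine.** The next loop has order $j+1$. It is the search of depth $j+1$ if $j<n-1$, and the loop for $C$ if $j=n-1$. Put

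$$\eta=\frac{W}{8\Gamma2^{j+1}}.$$

A bank whose conjunction has coefficient $a$ receives the target $T=W/8+\eta a$, which lies in $[W/8,W/4]$.

Estimate each hyperedge of the bank by Step 3. Turn on the binary hyperedges representing $\lfloor T\rfloor-\mu$. Subtracting their estimated weight from $T$ leaves $\mu+d$ with $|d|=O(g^2)$. Search the bank's kit at depth $j$ for this target, and include the selection found in the new setting.

The binary hyperedges contribute an error of at most $g\cdot64g\varepsilon$, and the selection at most $\varepsilon+2\kappa\cdot64g\varepsilon$. By (5), the total error is at most

$$256g\kappa\varepsilon=512g\kappa2^{-j}<\eta/F. \tag{13}$$

The new setting is therefore good, and it is stored for later use. For $j<n-1$ this gives (b) for the next round.

**The complete controller.** Estimates of kit weights are truncated to $[0,2]$, which cannot increase their errors. Every number computed in round $j$ is a dyadic rational with denominator at most $2^jn^{O(1)}$, so it is a multiple of $2^{-2n}$, as the searches require.

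Each round has a fixed schedule of polynomially many Test and Run operations. Between them it computes polynomial time functions of earlier answers. The controller is therefore a straight-line program that can be constructed in polynomial time.

After the last round, it runs the loop for $C$ on $y$ and reads the first output bit into a bit $b$. This run takes at least $2^n$ moves, and the vertex $(b')^1$ ends on side $b$. By Lemmas 2 and 3, the total failure probability is at most $n^{O(1)}2^{-n}$.

**THEOREM 1.** *Let $n$ be a sufficiently large even integer, $C$ a circuit of size at most $n$ with as many outputs as inputs, and $y$ an input. In time $n^{O(1)}$ one can construct a hypergraph of rank at most 7, positive integer nominal weights bounded by $n^{O(1)}$, a partition $P$ and a vertex $v$ with the following property. For the weights (1) and any standard rule, with probability at least $1-2^{-n/2}$, Flip started at $P$ makes at least $2^n$ moves and leaves $v$ on the side given by the first bit of the $2^n$-th iterate of $C$ on $y$. The same holds if the noise is truncated to $2n$ binary digits.*

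**Corollary 1.** *Fix a deterministic standard rule. Suppose that a randomized polynomial time algorithm, given an instance of Theorem 1 with its truncated noisy weights, computes the output of Flip with probability at least $3/4$ over the noise and its own coins. Then PSPACE = BPP.*

*Proof.* Given a polynomial space Turing machine and an input, let $y$ be the initial configuration. Let $C$ compute the next configuration, fixing halting configurations and recording acceptance in the first bit. For a polynomially large $n$, the $2^n$-th iterate is the halting configuration. Construct the instance, sample the noise, run the algorithm, and report the side of $v$. The answer is correct with probability at least $3/4-2^{-n/2}$. □

## 7 RANDOM INITIAL PARTITIONS

The proof of Theorem 1 needs only the anchors and the controller to start in the right place, since every Test and Run begins with Set. We now add four vertices that put the controller in place.

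Let $U_\alpha$ be the set of controller vertices that should start on side $\alpha$. Add vertices $v_1,v_2,v_3,v_4$, whose intended starting sides are $0,1,0,1$, and the following hyperedges.

- Level 0: an edge of nominal weight 1 from each $v_i$ to the anchor on its intended starting side.
- Level 5: for $u\in U_0$, the 1-edges on $\{u,v_4\}$ and $\{u,v_1,v_4\}$; for $u\in U_1$, the 0-edges on $\{u,v_3\}$ and $\{u,v_2,v_3\}$.
- Level 6: the 0-edge on $\{v_1,v_2\}$, the 1-edge on $\{v_2,v_3\}$, and the 0-edge on $\{v_3,v_4\}$.

The numbers $\Omega_\ell$ are recomputed by (2). Suppose that the anchors start on different sides, which we name accordingly, and that the $v_i$ start on their intended sides. All other vertices may start anywhere.

Level 6 prevents $v_{i+1}$ from moving before $v_i$. Until $v_3$ moves, level 5 makes every misplaced controller vertex improving and holds every correctly placed one. The vertex $v_1$ is improving exactly when all of $U_0$ is in place. After it moves, $v_2$ is improving exactly when all of $U_1$ is in place. Then $v_3$ moves, and then $v_4$.

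Between these last two moves, level 5 holds $U_0$ and the validity edges hold $U_1$. No $v_i$ moves back, because after its move every hyperedge containing it remains cut. Once $v_4$ has moved, the new hyperedges are cut wherever the controller's vertices lie. The controller is then in its initial state, and the proof of Theorem 1 applies.

A uniformly random partition places the anchors and the $v_i$ as required with probability $1/32$. Take $32n$ disjoint copies of the hypergraph, for any fixed $C$. Some copy starts as required except with probability $e^{-n}$.

Consider the first such copy. Its noise is independent of this choice. Moves in other copies change none of its gains, and they do not affect the analysis of Test for any standard rule. Flip cannot stop while this copy has an improving vertex, so the lower bound of Theorem 1 holds for the whole hypergraph.

**THEOREM 2.** *For every sufficiently large even $n$ there is an explicit hypergraph of rank at most 7, with $n^{O(1)}$ vertices and hyperedges and positive integer nominal weights bounded by $n^{O(1)}$, that has the following property. For the weights (1), an independent uniformly random initial partition, and any standard rule, Flip makes at least $2^n$ moves with probability at least $1-2^{-n/2}-e^{-n}$. In particular, none of these algorithms has polynomial or quasi-polynomial smoothed complexity on hypergraphs of rank 7.*
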